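# No Architecture Is Large Enough: Separating Return-Conditioned Supervised Learning from Approximate Bellman Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Guarantees for dynamic programming (DP) with function approximation usually assume that the function class is nearly closed under the Bellman operator. Return-conditioned supervised learning (RCSL) needs no such assumption. Zhou et al. (2024) gave MDPs on which RCSL needs $O(1)$ neurons, while an exactly Bellman complete two-layer ReLU network needs $\Omega(|\mathcal S|)$. Their obstruction is a reward that shallow networks cannot express. We show that completeness can fail for every architecture, by a constant in mean square, even when everything about the MDP is easy to express. We construct one deterministic MDP of horizon two whose transition, reward, optimal $Q$-function and RCSL policy are fixed ReLU networks. On it, every architecture of finite VC dimension has root-mean-square inherent Bellman error above $1/200$, whatever its depth, width or activation. On finite restrictions of this MDP, a prescribed architecture needs VC dimension $\Omega(|\mathcal S|)$ to reach that accuracy. In the sup norm we give explicit MDPs with a sharp threshold: no architecture of VC dimension below $(|\mathcal S|-5)/3$ improves on the error $1/2$ of a constant predictor.

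## 1 Introduction

Off-policy DP methods such as fitted $Q$-iteration repeatedly regress a network onto the Bellman backup of its previous version. Their standard error bounds contain the *inherent Bellman error*, the largest distance from such a backup to the function class, measured under the data distribution (Munos & Szepesvári, 2008; Chen & Jiang, 2019). A larger network fits more targets but also generates more of them, so this error need not shrink as the network grows. RCSL fits one fixed target, the action as a function of the state and the return-to-go.

Zhou et al. (2024, Theorem 1) turned this contrast into a separation. They built MDPs with $\Theta(u)$ states and fully covering datasets on which RCSL represents the optimal policy with $O(1)$ hidden neurons. On the same MDPs, a realizable and Bellman complete two-layer ReLU $Q$-network needs $\Omega(u)$ hidden neurons. Their proof notes that the backup of zero is the reward, and makes the reward oscillate with the parity of the state.

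That argument is specific to shallow networks and exact completeness. A deep network computes the parity of an integer of size $O(u)$ with $O(\log u)$ parameters (Telgarsky, 2016). The oscillation also has amplitude only $O(1/u)$, so it is invisible at any fixed accuracy. We therefore ask: *if the model and the optimal $Q$-function are small networks, must some larger or deeper architecture be approximately Bellman complete?*

The answer is no. Our proofs apply completeness repeatedly, using each approximate backup to generate the next target. They yield three results.

1. There is a single MDP, described by ReLU networks and solved by RCSL with four neurons, on which no architecture of finite VC dimension has small mean-square inherent Bellman error (Theorem 1).
2. Finite restrictions of this MDP give an $O(1)$ versus $\Omega(|\mathcal S|)$ separation at constant mean-square error (Theorem 2). This gives parameter lower bounds for ReLU networks of every depth (Corollary 1).
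3. Explicit MDPs with integer states give the separation for all architectures at once, up to the optimal sup-norm error $1/2$ (Theorem 3). The two-layer width bound is a special case.

### 1.1 Related Work

**Bellman completeness.** Chen & Jiang (2019) point out that completeness is not monotone in the function class. Foster et al. (2022) show that realizability and coverage alone do not suffice for offline learning. Completeness has been assumed for two-layer networks (Huang et al., 2021). Approximate completeness of deep networks follows when all backups lie in a fixed smoothness class (Fan et al., 2020; Nguyen-Tang et al., 2022). The closest lower bound we know of is that of Zhou et al. (2024), whose comparison with RCSL we adopt. Brandfonbrener et al. (2022) give general guarantees for RCSL.

**Representation complexity in RL.** Dong et al. (2020) exhibit simple piecewise linear dynamics for which $Q^*$ needs exponentially many pieces in the horizon. Zhu et al. (2024) and Feng & Zhong (2024) prove related separations in terms of circuit and computational complexity. In those works $Q^*$ becomes hard as the horizon grows, so realizability already fails. Here the horizon is two and $Q^*$ needs two neurons, which isolates the cost of closure.

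**Techniques.** Iterating NAND gates near the unstable density $(\sqrt5-1)/2$ goes back to von Neumann (1956); see also Valiant (1984). Amplifying distances with expanders is an idea from coding theory (Alon et al., 1992). Our expander is of the type of Margulis (1973) and Gabber & Galil (1981), and we analyze it by the averaging argument of Powers (1975). The final step adapts the classical proof that a non-contracting self-map of a compact metric space is onto (Freudenthal & Hurewicz, 1936). Our contribution is to make approximate Bellman backups carry out these operations inside an arbitrary architecture.

## 2 Preliminaries

**Two-step tasks.** Our MDPs have horizon two, actions $\mathcal A=\{0,1\}$, and states $\mathcal S=\mathcal S_1\sqcup\mathcal S_2\subset\mathbb R^d$. The initial state is uniform on $\mathcal S_1$. The transition is a deterministic map $\mathcal T$ from $\mathcal S_1\times\mathcal A$ onto $\mathcal S_2$. The reward is $r(s,a)=0$ on $\mathcal S_1$ and $r(s,a)=a$ on $\mathcal S_2$. We call such an MDP a *two-step task*. A *restriction* of it keeps a subset of the initial states and their successors.

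The optimal $Q$-function is $Q^*(s,a)=1$ on $\mathcal S_1$ and $Q^*(s,a)=a$ on $\mathcal S_2$. The Bellman operator is
$$
(\mathcal Bf)(s,a)=\begin{cases}\max_{a'}f(\mathcal T(s,a),a'),&s\in\mathcal S_1,\\ a,&s\in\mathcal S_2.\end{cases}
$$

**Offline data.** The behavior policy chooses actions uniformly at random. Let $\nu$ be the law of $(s_h,a_h)$ under this policy, with $h$ uniform on $\{1,2\}$. For finite $\mathcal S$, the dataset $\mathcal D$ lists each of the $4|\mathcal S_1|$ trajectories once. Its empirical distribution is then $\nu$, and it *uniformly covers* the MDP, meaning that it contains every state-action pair.

### 2.1 Network Classes and Approximate Completeness

**Definition 1 (Network class).** A *link* is a continuous nondecreasing $\rho:\mathbb R\to\mathbb R$ with $\inf\rho\le0$ and $\sup\rho\ge1$. A *network class* is a set $\mathcal F=\{\rho\circ q:q\in\mathcal Q\}$, where $\rho$ is a link and $\mathcal Q$ is a nonempty family of functions $\mathbb R^d\times\mathcal A\to\mathbb R$ such that, for each $q\in\mathcal Q$:

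- **(N1)** $\alpha q+\beta\in\mathcal Q$ for all $\alpha,\beta\in\mathbb R$;
- **(N2)** $(s,a)\mapsto q(s+v,a)$ belongs to $\mathcal Q$ for all $v\in\mathbb R^d$.

For measurability, we assume that $\mathcal Q$ is parametrized by a Polish space with jointly Borel evaluation. We write $\mathrm{VC}(\mathcal F)$ for the VC dimension of the sets $\{f>1/2\}$, $f\in\mathcal F$.

Examples of links are the identity, the sigmoid, and clipping to $[0,1]$. Condition (N1) changes the last affine layer, and (N2) changes the biases of the units that read the state. So every feedforward architecture with unconstrained weights and biases gives a network class. The depth and activations are arbitrary, and the action may be an input or may select an output head.

**Definition 2 (Inherent Bellman error).** Let
$$
\varepsilon_2(\mathcal F)=\sup_{f\in\mathcal F}\inf_{f'\in\mathcal F}\|f'-\mathcal Bf\|_{L^2(\nu)},
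$$
and define $\varepsilon_\infty(\mathcal F)$ in the same way with the sup norm on $\mathcal S\times\mathcal A$. Exact Bellman completeness makes both errors zero.

### 2.2 Return-Conditioned Supervised Learning

Let $g$ denote the return-to-go. As in Zhou et al. (2024), RCSL minimizes $\mathbb E(\pi(s,g)-a)^2$ over the data. At evaluation it conditions on the optimal return, subtracts rewards as they arrive, and rounds $\pi(s,g)$ to a nearest action.

We say that *RCSL solves a task with $m$ neurons* if two conditions hold. First, a two-layer ReLU network with $m$ hidden neurons minimizes this loss over all measurable functions. Second, every minimizer achieves the optimal return.

## 3 Understanding the Cost of Bellman Completeness

We first treat one MDP with continuous states, and then quantify the cost on finite state spaces.

### 3.1 Insight 1: Enlarging the network need not restore completeness

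**Theorem 1.** *There is a two-step task $\mathcal M$ with bounded state space in $\mathbb R^2$ such that:*

*(i) $\mathcal T$ is a ReLU network with two hidden layers, and $r$ and $Q^*$ are two-layer ReLU networks with two hidden neurons each;*

*(ii) RCSL solves $\mathcal M$ with four neurons;*

*(iii) every network class with $\mathrm{VC}(\mathcal F)<\infty$ has $\varepsilon_2(\mathcal F)>1/200$.*

The MDP is chosen before the architecture. We have not optimized the constants, and the transition network, though fixed, is very large.

**Remark 1.** Some closure hypothesis is necessary, since the class $\{Q^*\}$ is Bellman complete. Part (iii) also supplies one $f\in\mathcal F$ whose backup is far from all of $\mathcal F$. The bound therefore passes to every subclass containing $f$, including norm-bounded subclasses whose norm bound is large enough for the architecture.

**Proof idea.** The full proof is in Appendix B. Thresholding a network and maximizing over actions gives a Boolean *pattern* on the unit square. A backup, followed by a sign change and a translation, replaces a pattern by the NAND of its values at the two successors of each state. An approximately complete class is approximately closed under this operation.

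Each application adds an adversarial error, so iterating the operation would normally lose all information. We therefore wire the successors along an expander. For patterns of density near $0.61$, NAND then stretches small distances by a factor of about $1.2$, which pays for the error. A second, slightly different wiring keeps the density near this value. One initial pattern is far from all later ones, and the stretching propagates this gap to every pair in the sequence. The class thus contains infinitely many separated patterns, which finite VC dimension forbids.

### 3.2 Insight 2: On finite state spaces, completeness needs the capacity of a table

**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For every sufficiently large $u$ and every collection $\mathfrak F$ of at most $e^{cu}$ network classes, $\mathcal M$ has a finite restriction $\mathcal M^u$, with dataset $\mathcal D^u$, such that:*

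*(i) $u\le|\mathcal S^u|\le3u$;*

*(ii) $\mathcal D^u$ uniformly covers $\mathcal M^u$;*

*(iii) parts (i) and (ii) of Theorem 1 hold for $\mathcal M^u$, with weights independent of $u$;*

*(iv) every $\mathcal F\in\mathfrak F$ with $\mathrm{VC}(\mathcal F)\le cu$ has $\varepsilon_2(\mathcal F)>1/200$.*

The restriction is obtained by random sampling. In the sup norm there is an explicit construction that handles all network classes simultaneously.

**Theorem 3.** *For every $u\ge1$ there is an explicit two-step task $\mathcal N^u$ such that:*

*(i) its state space is $\{0,1,\dots,3u+4\}$, and its dataset uniformly covers it;*

*(ii) $\mathcal T$, $r$ and $Q^*$ are two-layer ReLU networks with $O(1)$ neurons, and RCSL solves the task with four neurons;*

*(iii) every network class with $\varepsilon_\infty(\mathcal F)<1/2$ has $\mathrm{VC}(\mathcal F)\ge u$;*

*(iv) every two-layer ReLU architecture with $\varepsilon_\infty<1/2$ has at least $u$ hidden neurons.*

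The threshold $1/2$ is optimal. If the link takes values in $[0,1]$, every backup is within $1/2$ of the constant function $1/2\in\mathcal F$. Every such class with $\mathrm{VC}(\mathcal F)<u$ therefore has error exactly $1/2$.

**Corollary 1.** *Fix a link. The tasks $\mathcal M^u$ can be chosen so that every ReLU architecture with $W$ parameters, $L$ layers and $\varepsilon_2\le1/200$ satisfies*
$$
WL\log W=\Omega(u)\qquad\text{and}\qquad W=\Omega(\sqrt u).
$$
*The same bounds hold on $\mathcal N^u$ whenever $\varepsilon_\infty<1/2$.*

At bounded depth this is tight up to a logarithm. A two-layer ReLU network with $2|\mathcal S|$ neurons interpolates every function on $\mathcal S\times\mathcal A$ (Zhang et al., 2017), and so has zero inherent Bellman error.

**Proof idea.** For Theorem 2, we take a hard target from the proof of Theorem 1 and sample $u$ initial states. Uniform convergence keeps the target hard for a class of VC dimension at most $cu$. For Theorem 3, the transition is a shift register. Each backup writes one chosen bit, and rescaling the output removes any error below $1/2$. After $u$ backups, any $u$-bit word can appear. Appendix C has the details.

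**Remark 2.** The proofs use backups on $\mathcal S_2$ only to obtain an initial pattern, which is a threshold in the first state coordinate $s^{(1)}$. Suppose $\mathcal Q$ already contains such a threshold, for example $\mathrm{ReLU}(-s^{(1)})$. Then the same lower bounds hold when only errors on $\mathcal S_1\times\mathcal A$ are counted. Giving the two steps separate weights in the same architecture therefore does not help, and the convention for the last backup is immaterial. With the identity link the error is then infinite, because $\mathcal B(\alpha f)=\alpha\mathcal Bf$ on $\mathcal S_1$ for $\alpha>0$.

**Remark 3.** Zhou et al. use a fixed initial state and horizon $\Theta(u)$. To obtain a fixed initial state here, take $2u+4$ to be a power of two and make the initial states of $\mathcal N^u$ the leaves of a reward-free binary tree. The horizon becomes $O(\log u)$, the one-neuron policy $\pi(s,g)=\mathrm{ReLU}(g)$ is optimal, and the proofs of (iii) and (iv) are unchanged.

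## 4 Conclusion

A small model, a small optimal $Q$-function and full coverage do not guarantee that any finite-capacity architecture is approximately Bellman complete. On the same tasks, RCSL needs four neurons.

Like the theorem they strengthen, our results concern the completeness condition. They do not show that a particular run of $Q$-learning fails, and they do not apply when each backup may use a larger architecture than the previous one. It remains open to find the best constant in Theorem 1, and to make Theorem 2 explicit and valid for all network classes at once.

## Appendix A. Supplementary Results for Section 2

We use three published facts.

- **(F1)** The indicators of a class of sets of finite VC dimension are totally bounded in $L^1(P)$, for every probability measure $P$ (Haussler, 1995).
- **(F2)** Let $\mathcal C$ be a class of sets of VC dimension at most $cu$, where $0<c<1/2$. Let $P_u$ be the empirical measure of $u$ independent samples from $P$. The Vapnik–Chervonenkis inequality and Sauer's lemma (Devroye et al., 1996, Chapters 12–13) give
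$$
\Pr\Big[\sup_{E\in\mathcal C}|P_u(E)-P(E)|>\xi\Big]\le8(e/c)^{cu}e^{-u\xi^2/32}.
$$
- **(F3)** A ReLU architecture with $W$ parameters and $L$ layers has VC dimension $O(\min\{WL\log W,\,W^2\})$ (Bartlett et al., 2019).

For any link, $\{z:\rho(z)>1/2\}$ is an interval $(z_0,\infty)$. By (N1), shifting the argument of $\rho$ does not change $\mathcal F$. We therefore assume $z_0=0$, so that $\{\rho\circ q>1/2\}=\{q>0\}$.

For $q\in\mathcal Q$, define its *pattern* and its *Boolean target* by
$$
V_q(s)=\max_a\mathbf 1[q(s,a)>0],\qquad
Y_q(s,a)=\begin{cases}V_q(\mathcal T(s,a)),&s\in\mathcal S_1,\\ a,&s\in\mathcal S_2.\end{cases}
$$
The constant $q\equiv-1$ belongs to $\mathcal Q$ and has $Y_q=r$.

**Lemma 1.** *In any two-step task, the following hold for every $q\in\mathcal Q$.*

*(a) $\varepsilon_2(\mathcal F)^2\ge\frac14\inf_{q'\in\mathcal Q}\nu\{\mathbf 1[q'>0]\ne Y_q\}$.*

*(b) If $\mathcal S$ is finite and $\varepsilon_\infty(\mathcal F)<1/2$, then some $q'\in\mathcal Q$ has $\mathbf 1[q'>0]=Y_q$ on $\mathcal S\times\mathcal A$.*

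*Proof.* Let $f_n=\rho(n^2q-n)\in\mathcal F$. As $n\to\infty$, $f_n$ tends to $\sup\rho\ge1$ where $q>0$, and to $\inf\rho\le0$ elsewhere.

Fix $\kappa\in(0,1/2)$. Let $G_n$ be the set of pairs at which either $Y_q=1$ and $\mathcal Bf_n\ge1-\kappa$, or $Y_q=0$ and $\mathcal Bf_n\le\kappa$. Every pair lies in $G_n$ for all large $n$, so $\nu(G_n)\to1$. For any $q'\in\mathcal Q$, at a pair in $G_n$ where $\mathbf 1[q'>0]\ne Y_q$, we have
$$
|\rho\circ q'-\mathcal Bf_n|\ge1/2-\kappa. \tag{1}
$$
Hence
$$
\varepsilon_2(\mathcal F)^2\ge(1/2-\kappa)^2\Big(\inf_{q'}\nu\{\mathbf 1[q'>0]\ne Y_q\}-\nu(G_n^c)\Big).
$$
Letting $n\to\infty$ and then $\kappa\to0$ proves (a).

For (b), choose $\kappa$ with $\varepsilon_\infty(\mathcal F)<1/2-\kappa$, and then $n$ with $G_n=\mathcal S\times\mathcal A$. Some $q'$ satisfies $\|\rho\circ q'-\mathcal Bf_n\|_\infty<1/2-\kappa$. By (1), $\mathbf 1[q'>0]=Y_q$ everywhere. ∎

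**Lemma 2.** *Suppose $\mathcal S$ is bounded and, for some $t$ and $\zeta>0$, we have $s^{(1)}\le t$ on $\mathcal S_2$ and $s^{(1)}\ge t+\zeta$ on $\mathcal S_1$. Then $r$ and $Q^*$ are two-layer ReLU networks with two hidden neurons each, and RCSL solves the task with four neurons. The same networks work for every restriction.*

*Proof.* For $a_0\in\mathcal A$, consider the affine function
$$
\ell(s,a)=(t+\zeta-s^{(1)})/\zeta-C\,\mathbf 1[a\ne a_0].
$$
For large $C$, it is at least $1$ on $\mathcal S_2\times\{a_0\}$ and at most $0$ on the rest of $\mathcal S\times\mathcal A$. So $\mathrm{ReLU}(\ell)-\mathrm{ReLU}(\ell-1)$ is the indicator of that set. This represents $r=\mathbf 1_{\mathcal S_2\times\{1\}}$ and $Q^*=1-\mathbf 1_{\mathcal S_2\times\{0\}}$.

At both steps, the return-to-go equals the second action. Thus $\mathbb E[a\mid s,g]$ is $1/2$ on $\mathcal S_1$ and $g$ on $\mathcal S_2$. This conditional mean is the almost surely unique minimizer of the RCSL loss. It equals $\frac12(r(s,g)+Q^*(s,g))$, which has four hidden neurons. Conditioned on return $1$, a minimizer almost surely takes action $1$ at the second step, after either first action. This is optimal. ∎

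## Appendix B. Proofs for Section 3.1

### B.1 Counter-Example

**Definition.** Let $X=[0,1)^2$ with Lebesgue measure, and let $K=25\cdot10^6$. For $j\in[K]$, put
$$
A_j=\begin{pmatrix}1-5j&5\\-5j^2&1+5j\end{pmatrix},\qquad \gamma_j(p)=A_j^\top p \bmod 1 .
$$
Since $\det A_j=1$, each $\gamma_j$ is a measure-preserving bijection of $X$.

For $z=(z_1,z_2)\in X$, write uniquely
$$
10Kz_1=iK+(j-1)+z_1',\qquad i\in\{0,\dots,9\},\quad j\in[K],\quad z_1'\in[0,1),
$$
and set $p=(z_1',z_2)$. We call $i=\lfloor10z_1\rfloor$ the *column* of $z$. If $z$ is uniform, then $i$, $j$ and $p$ are independent and uniform. For $b,a\in\{0,1\}$, define
$$
\tau_{b,a}(z)=\begin{cases}p,&a=0\text{ or }(b,i)=(1,9),\\ \gamma_j(p),&\text{otherwise}.\end{cases}
$$
Each $\tau_{b,a}$ preserves Lebesgue measure.

Let $\widetilde{\mathcal M}$ be the two-step task with initial states $R=[1,3)\times[0,1)$, second-step states $X$, and
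$$
\mathcal T\big(z+(1+b,0),a\big)=\tau_{b,a}(z).
$$
With respect to area times counting measure, its data distribution $\tilde\nu$ has density $1/8$ on $R\times\mathcal A$ and $1/4$ on $X\times\mathcal A$. The task $\mathcal M$ will be a slight restriction of $\widetilde{\mathcal M}$.

**Properties.** Below, $\|\cdot\|$ is the $L^1(X)$ norm and $\eta=10^{-4}$. For a measurable $V:X\to\{0,1\}$, we call $\|V\|$ its *density*.

**Lemma 3.** *If $V$ has density $\theta$, then $\big|\mathbb E_{j,p}[V(p)V(\gamma_jp)]-\theta^2\big|\le\eta$.*

*Proof.* Consider the sets
$$
C_j=\{\omega\in\mathbb Z^2:|\omega_2-j\omega_1|<|\omega_1|/2\}.
$$
They are pairwise disjoint, because $\omega\in C_j$ forces $|\omega_2/\omega_1-j|<1/2$.

We claim that every $\omega\ne0$ has $\omega\in C_j$ or $A_j\omega\in C_j$. Let $\ell=\omega_2-j\omega_1$ and suppose $\omega\notin C_j$. Then $|\omega_1|\le2|\ell|$, and so $\ell\neq0$. The vector $\omega'=A_j\omega=\omega+5\ell(1,j)$ satisfies $\omega_2'-j\omega_1'=\ell$ and $|\omega_1'|\ge3|\ell|$. Hence $\omega'\in C_j$, proving the claim.

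Let $\phi=V-\theta$, with Fourier coefficients $\hat\phi(\omega)$, so that $\hat\phi(0)=0$. Put $m_j^2=\sum_{\omega\in C_j}|\hat\phi(\omega)|^2$. Parseval's identity, the claim, and Cauchy–Schwarz give
$$
|\langle\phi\circ\gamma_j,\phi\rangle|\le\sum_{\omega\ne0}|\hat\phi(\omega)|\,|\hat\phi(A_j\omega)|\le2m_j\|\phi\|_2 .
$$
Disjointness gives $\sum_jm_j^2\le\|\phi\|_2^2\le1/4$. The average of the right side over $j$ is therefore at most $2\|\phi\|_2^2/\sqrt K\le1/(2\sqrt K)=\eta$. ∎

Define two operations on patterns and an interval of densities:
$$
N_bV=1-(V\circ\tau_{b,0})(V\circ\tau_{b,1})\quad(b\in\{0,1\}),\qquad I=[0.595,\,0.63].
$$
Let $U(z)=\mathbf 1[z_1<0.6]$.

**Lemma 4.** *Let $V,V':X\to\{0,1\}$ have densities $\theta,\theta'\in I$.*

*(a) For some $b$, the density of $N_bV$ lies in $[0.6,\,0.625]$.*

*(b) For both $b$, $\|U-N_bV\|\ge0.21$.*

*(c) If $\|V-V'\|\ge0.07$, then $\|N_bV-N_{b'}V'\|\ge0.072$ for all $b,b'$.*

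*Proof.* Write $V^\otimes=V(p)V(\gamma_jp)$. On columns $0,\dots,8$, both operations give $1-V^\otimes$. On column $9$, $N_0V=1-V^\otimes$ and $N_1V=1-V(p)$. Lemma 3 applies within each column.

(a) Up to an error of $\eta$, the densities of $N_0V$ and $N_1V$ are
$$
h_0(\theta)=1-\theta^2,\qquad h_1(\theta)=1-0.9\theta^2-0.1\theta .
$$
Both functions are decreasing on $I$. Evaluating at the endpoints gives
$$
h_1([0.595,\,0.6125])\subset[0.6011,\,0.6219],\qquad h_0([0.6125,\,0.63])\subset[0.6031,\,0.6249].
$$
Choose $b=1$ on the first range and $b=0$ on the second.

(b) On columns $0,\dots,5$ we have $|U-N_bV|=V^\otimes$. So the distance is at least $0.6(0.595^2-\eta)>0.21$.

(c) Let $w=\|V-V'\|$ and $\sigma=\theta+\theta'\ge1.19$. The product $VV'$ has density $(\sigma-w)/2$. Since all values are Boolean,
$$
|V^\otimes-V'^\otimes|=V^\otimes+V'^\otimes-2(VV')^\otimes .
$$
Apply Lemma 3 to the three terms, count only columns $0,\dots,8$, and use $\theta^2+\theta'^2\ge\sigma^2/2$:
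$$
\|N_bV-N_{b'}V'\|\ge0.9\Big(\theta^2+\theta'^2-\frac{(\sigma-w)^2}{2}-4\eta\Big)\ge0.9\Big(1.19w-\frac{w^2}{2}-4\eta\Big).
$$
The last expression is increasing for $w\in[0,1]$ and equals $0.072405$ at $w=0.07$. ∎

### B.2 Proof for Theorem 1

**Lemma 5.** *If $\mathrm{VC}(\mathcal F)<\infty$, then in $\widetilde{\mathcal M}$ there is $q\in\mathcal Q$ such that*
$$
\tilde\nu\{\mathbf 1[q'>0]\ne Y_q\}\ge1.25\cdot10^{-4}\qquad\text{for all }q'\in\mathcal Q .
$$

*Proof.* Suppose not, and let $\delta=10^{-3}$. The density of $\tilde\nu$ is at least $1/8$, and $\delta/8=1.25\cdot10^{-4}$. So the following holds.

> $(\ast)$ For each $q\in\mathcal Q$ there is $q'\in\mathcal Q$ such that $\mathbf 1[q'(s,a)>0]=Y_q(s,a)$ for both actions, at all $s\in X\cup R$ outside a set of area less than $\delta$.

Let $\mathcal V=\{V_q|_X:q\in\mathcal Q\}$.

*Step 1: some $V_0\in\mathcal V$ has $\|V_0-U\|<\delta$.* Apply $(\ast)$ to $q\equiv-1$, whose target is $r$. Outside a set of area less than $\delta$, the pattern $V_{q'}$ is $1$ on $X$ and $0$ on $R$. By (N2), the function $V_0(z)=V_{q'}(z+(0.4,0))$ belongs to $\mathcal V$, and it has the required property.

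*Step 2: for each $V\in\mathcal V$ and each $b$, some $V^+\in\mathcal V$ has $\|V^+-N_bV\|<\delta$.* Write $V=V_q|_X$ and take $q'$ from $(\ast)$. For $\kappa>0$, conditions (N1) and (N2) show that
$$
q_\kappa(z,a)=\kappa-q'\big(z+(1+b,0),a\big)
$$
belongs to $\mathcal Q$. As $\kappa\downarrow0$, its pattern converges pointwise:
$$
V_{q_\kappa}(z)\longrightarrow1-\prod_{a}\mathbf 1\big[q'(z+(1+b,0),a)>0\big].
$$
By $(\ast)$, the limit equals $N_bV(z)$ outside a set of area less than $\delta$. By dominated convergence, $V^+=V_{q_\kappa}|_X$ works for small $\kappa$.

*Step 3: an infinite separated sequence.* The density of $V_0$ is within $\delta$ of $0.6$, so it lies in $I$. Given $V_n\in\mathcal V$ with density in $I$, choose $b_n$ by Lemma 4(a). By Step 2, choose $V_{n+1}\in\mathcal V$ within $\delta$ of $N_{b_n}V_n$. Its density again lies in $I$.

Lemma 4(b) gives $\|V_0-V_n\|\ge0.21-2\delta\ge0.07$ for all $n\ge1$. Lemma 4(c) gives
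$$
\|V_m-V_n\|\ge0.07\quad\Longrightarrow\quad\|V_{m+1}-V_{n+1}\|\ge0.072-2\delta=0.07 .
$$
By induction on $m$, we get $\|V_m-V_n\|\ge0.07$ for all $m<n$.

*Step 4: contradiction.* For each action $a$, the functions $\mathbf 1[q(\cdot,a)>0]$ are totally bounded in $L^1(X)$ by (F1). Also,
$$
\|V_q-V_{q'}\|\le\sum_a\big\|\mathbf 1[q(\cdot,a)>0]-\mathbf 1[q'(\cdot,a)>0]\big\|.
$$
So $\mathcal V$ is totally bounded, contradicting Step 3. ∎

**Construction of $\mathcal M$.** The maps $\mathcal T(\cdot,0)$ and $\mathcal T(\cdot,1)$ are piecewise affine with finitely many polygonal pieces. Choose finitely many lines, including those bounding $R$, so that both maps are affine on each open cell that the lines cut out of $R$.

Let $\mathcal S_1$ consist of the points of $R$ at distance at least $\zeta$ from every line. Choose $\zeta>0$ so small that $\mathcal S_1$ has at least a $1-10^{-5}$ fraction of the area of $R$. Let $\mathcal M$ be the restriction of $\widetilde{\mathcal M}$ to $\mathcal S_1$, and let $\mu$ be its initial distribution.

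*Proof of (i) and (ii).* The line $s^{(1)}=1$ is among those chosen, so Lemma 2 applies. It remains to represent $\mathcal T$.

If $\ell$ is the signed distance to one of the lines, then on $\mathcal S_1$,
$$
\mathbf 1[\ell>0]=\mathrm{ReLU}(\ell/\zeta)-\mathrm{ReLU}(\ell/\zeta-1).
$$
The first hidden layer contains these units and copies of the nonnegative inputs $(s,a)$.

For a cell $P$ and an action $a_0$, let $m_{P,a_0}(s,a)$ be the number of lines separating $s$ from $P$, plus $\mathbf 1[a\ne a_0]$. This is an affine function of the first layer. It vanishes on $P\times\{a_0\}$ and is at least $1$ elsewhere on $\mathcal S_1\times\mathcal A$.

Let $\psi_{P,a_0}$ be the affine formula for one coordinate of $\mathcal T(\cdot,a_0)$ on $P$. That coordinate is nonnegative, so for large $C$ it equals
$$
\sum_{P,a_0}\mathrm{ReLU}\big(\psi_{P,a_0}(s)-C\,m_{P,a_0}(s,a)\big).
$$
This is a network with two hidden layers. ∎

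*Proof of (iii).* Fix $q$ from Lemma 5. The four trajectories from an initial state $s$ make eight visits, counted with multiplicity: $(s,a)$ and $(\mathcal T(s,a),a')$ for each $(a,a')\in\mathcal A^2$. Denote them by $\varphi_1(s),\dots,\varphi_8(s)$. For $q'\in\mathcal Q$ and a probability measure $\lambda$ on $R$, put
$$
E_l(q')=\big\{s\in R:\mathbf 1[q'(\varphi_l(s))>0]\ne Y_q(\varphi_l(s))\big\},\qquad
\Delta_\lambda(q')=\frac18\sum_{l=1}^8\lambda(E_l(q')).
$$
Then $\Delta_\lambda(q')$ is the disagreement probability in Lemma 1(a) when the initial distribution is $\lambda$.

The measure $\mu$ is within $10^{-5}$ of the uniform measure on $R$ in total variation. Lemma 5 therefore gives
$$
\Delta_\mu(q')\ge1.15\cdot10^{-4}\qquad\text{for all }q'\in\mathcal Q. \tag{2}
$$
By Lemma 1(a), $\varepsilon_2(\mathcal F)^2>10^{-4}/4=(1/200)^2$. ∎

## Appendix C. Proofs for Section 3.2

### C.1 Proof for Theorem 2

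Let $\xi=10^{-5}$, and choose $c\in(0,1/2)$ with $c\ln(e/c)+2c\le\xi^2/32$. Draw $u$ independent states from $\mu$. They are almost surely distinct. Let $\mu_u$ be their empirical measure, and let $\mathcal M^u$ be the restriction of $\mathcal M$ to them. Each has at most two successors, which gives (i). Part (ii) holds by the definition of the dataset. Part (iii) follows from Lemma 2 and the transition network of $\mathcal M$.

For (iv), consider $\mathcal F\in\mathfrak F$ with $\mathrm{VC}(\mathcal F)\le cu$. Fix $q$ satisfying (2); this choice does not depend on the sample. Taking preimages under a fixed map does not increase VC dimension, and neither does symmetric difference with a fixed set. So each class $\{E_l(q'):q'\in\mathcal Q\}$ has VC dimension at most $cu$.

Apply (F2) to these eight classes. Except with probability
$$
64(e/c)^{cu}e^{-u\xi^2/32}\le64e^{-2cu},
$$
we have $\Delta_{\mu_u}(q')\ge\Delta_\mu(q')-\xi\ge1.05\cdot10^{-4}$ for all $q'$. Lemma 1(a) then gives $\varepsilon_2(\mathcal F)>1/200$ on $\mathcal M^u$.

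A union bound over $\mathfrak F$ leaves failure probability at most $64e^{-cu}$, which is below $1$ for large $u$. ∎

### C.2 Proof for Theorem 3

**Construction of MDPs.** Let $\mathcal S_2=\{0,\dots,u\}$, $o_0=u+1$ and $o_1=2u+3$. The initial states are $o_b+x$ for $b\in\{0,1\}$ and $0\le x\le u+1$. For both actions, set
$$
\mathcal T(o_b+x,a)=\begin{cases}x,&x\in\{0,1\},\\ 1-b,&x=2,\\ x-1,&3\le x\le u+1.\end{cases}
$$

*Proof of (i) and (ii).* The map $\mathcal T$ is onto $\mathcal S_2$, so this is a two-step task and (i) holds. The map is affine on each of six intervals of integers. Its linear interpolation thus has $O(1)$ pieces and is a two-layer ReLU network with $O(1)$ neurons. Lemma 2 with $t=u$ and $\zeta=1$ gives the rest. ∎

*Proof of (iii).* Suppose $\varepsilon_\infty(\mathcal F)<1/2$. We show by induction on $n\le u$ that, for every $w\in\{0,1\}^n$, some $q\in\mathcal Q$ satisfies
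$$
\big(\mathbf 1[q(x,a)>0]\big)_{x=0}^{n+1}=(1,0,w_1,\dots,w_n)\qquad\text{for both actions }a. \tag{3}
$$

For $n=0$, Lemma 1(b) with target $r$ gives $q'$ with $V_{q'}(u)=1$ and $V_{q'}(u+1)=0$. Translating by $u$ gives $q''$ with $V_{q''}(0)=1$ and $V_{q''}(1)=0$. The target $Y_{q''}$ equals $1$ at $o_0$ and $0$ at $o_0+1$, for both actions. Applying Lemma 1(b) to $q''$ and translating by $o_0$ proves (3).

Now let $q$ satisfy (3) with $n<u$, and fix a bit $b$. Take $q'$ from Lemma 1(b), and set $q^+(x,a)=q'(o_b+x,a)$. Then
$$
\mathbf 1[q^+(x,a)>0]=V_q(\mathcal T(o_b+x,a)).
$$
At $x=0,1$ these values are $1,0$. At $x=2$ the value is $V_q(1-b)=b$. At $x=i+2$, for $1\le i\le n$, it is $V_q(i+1)=w_i$. So $q^+$ satisfies (3) for the word $(b,w)$, completing the induction.

Taking $n=u$ shows that the pairs $(2,0),\dots,(u+1,0)$ are shattered. ∎

*Proof of (iv).* In (3), take $n=u$ and choose $w$ so that the whole sequence alternates. Then $\mathbf 1[q(\cdot,0)>0]$ changes value at least $u+1$ times. With $m$ hidden neurons, $q(\cdot,0)$ is continuous and has at most $m+1$ affine pieces. The indicator changes at most once on each closed piece, so $m\ge u$. ∎

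### C.3 Proof for Corollary 1

A ReLU architecture with at most $W$ parameters is a directed graph with $O(W)$ nodes and at most $W$ edges. There are $\exp(O(W\log W))$ such graphs. For a small absolute constant $c'>0$, the collection $\mathfrak F$ of all architectures with $W\log W\le c'u$ thus has at most $e^{cu}$ members. Apply Theorem 2 to it.

Consider an architecture with $\varepsilon_2\le1/200$ on the resulting task. If it lies outside $\mathfrak F$, then $W\log W>c'u$, and both bounds follow. If it lies in $\mathfrak F$, its VC dimension exceeds $cu$, and both bounds follow from (F3).

On $\mathcal N^u$, combine Theorem 3(iii) with (F3). ∎
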